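# A Timeout Proof of Reshaping-for-Free for Interleaved Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider flows that are Pi-regular when they enter a FIFO system, and are then reshaped by a minimal interleaved regulator with the same regulation operators. Le Boudec proved that, if the operators are causal, homogeneous and isotone, the regulator does not increase the worst-case delay taken over all flows. We give a simpler proof under the same assumptions. We add to the regulator a timeout that enforces the delay bound, and show with one chain of inequalities that the timeout never changes a release date. The proof needs neither the minimality theorem nor the inductive comparison of trajectories behind it. Minimality and the per-flow results follow as special cases.

## I. Introduction

Flows that share a First-In-First-Out (FIFO) queue make one another more bursty, and the effect accumulates from hop to hop. Specht and Samii [1] proposed to counter this by reshaping several flows in one queue. The first packet waits until the constraint of its own flow lets it go, and all other packets wait behind it. Le Boudec [2] extended this device to a general class of constraints, called Pi-regularity, and named it the minimal interleaved regulator. His main result [2, Theorem 5] is that reshaping is free: a regulator that restores the constraints satisfied by the flows at the entrance of a FIFO system leaves the overall worst-case delay $d$ unchanged.

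The proof in [2] has two stages. First, an induction shows that the regulator releases every packet no later than any other interleaved regulator does. Second, this is applied to a damper [3], which releases each packet exactly $d$ time units after its entry into the FIFO system. Jiang [4] later proved the property by strong induction in the case of Length Rate Quotient (LRQ) constraints. The classical argument for per-flow shapers, based on service curves, is not available. Indeed, Thomas and Le Boudec [5] showed that no service curve explains the property when three or more flows have the same leaky bucket constraint.

The aim of this note is to remove the inductive comparison, which is where the work of the general proof lies. Instead of starting from the regulator and proving that it meets the deadlines, we start from a device that meets the deadlines by construction and observe that it is the regulator.

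Two ingredients are borrowed. The deadlines are the release dates of the damper in [2]. Truncating an equation at a candidate bound, then showing that the truncation is inactive, is standard in the method of lower and upper solutions for differential equations [6]. We know of no earlier use of it for regulators.

Sections II and III recall the definitions. Section IV proves the theorem, derives minimality from it, and compares the proof with earlier ones. No result from the literature is used in the proofs. The proof of the corollary and an example are in the appendix.

## II. Notation

We work in the model of [2]. Let $\mathcal F$ be the set of sequences $(X_1,X_2,\dots)$ with values in $[-\infty,+\infty)$, and $\mathcal F_{inc}$ the subset of wide-sense increasing ones. Let $\mathcal G$ be the set of sequences of positive integers. Inequalities between sequences, and the addition of a constant to a sequence, are understood term by term.

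A *packet sequence* $(A,L,F)$ consists of dates $A\in\mathcal F_{inc}$, lengths $L\in\mathcal G$ and flow numbers $F$. As in [2], every flow has infinitely many packets. Packet $n$ is the $I(n)$-th packet of flow $F_n$. For any sequence $X$, we write $X^f$ for the subsequence indexed by the packets of flow $f$.

A *FIFO system* turns a packet sequence $(A,L,F)$ into a packet sequence $(D,L,F)$ with $A\le D$. Its *worst-case delay* is $\sup_n(D_n-A_n)$, which may be infinite. This expression presupposes that the differences are defined, as they are for finite dates.

## III. Pi-Regularity

### A. Definition

Each flow $f$ has an operator $\Pi^f$ that satisfies the four conditions of [2].

- **C1.** $\Pi^f$ maps $\mathcal F_{inc}\times\mathcal G$ to $\mathcal F$.
- **C2 (causal).** $\Pi^f(X,L)_i$ is determined by $X_1,\dots,X_{i-1}$ and $L_1,\dots,L_i$.
- **C3 (homogeneous).** $\Pi^f(X+h,L)=\Pi^f(X,L)+h$ for every real $h$.
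- **C4 (isotone).** If $X\le Y$ in $\mathcal F_{inc}$, then $\Pi^f(X,L)\le\Pi^f(Y,L)$.

Flow $f$ of $(A,L,F)$ is *$\Pi^f$-regular* if $\Pi^f(A^f,L^f)\le A^f$.

### B. An Abbreviation

The sequences $L$ and $F$ stay fixed from now on. For $X\in\mathcal F_{inc}$, write

$$P(X)_n=\Pi^{F_n}\big(X^{F_n},L^{F_n}\big)_{I(n)}. \tag{1}$$

This is the earliest date allowed to packet $n$ by the constraint of its flow. Thus all flows of $(X,L,F)$ are regular exactly when $P(X)\le X$.

Eq. (1) only renumbers the values of the operators $\Pi^f$. Hence $P$ is homogeneous and isotone, and $P(X)_n$ is determined by $X_1,\dots,X_{n-1}$. In particular, $P(X)_n$ has a meaning as soon as dates $X_1\le\dots\le X_{n-1}$ are given.

## IV. Interleaved Regulator

### A. The Minimal Interleaved Regulator

The *minimal interleaved regulator* of [2] turns an input $(D,L,F)$ into the output $(E,L,F)$ defined by the recursion

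$$E_1=D_1,\qquad E_n=\max\{D_n,\;E_{n-1},\;P(E)_n\}\quad(n\ge2). \tag{2}$$

A packet leaves once it has arrived, its predecessor has left, and its flow permits it. For the moment, "minimal" is only a name.

### B. The Regulator Preserves the Worst-Case Delay

**Theorem 1.** *Assume that the operators $\Pi^f$ satisfy C1–C4 and that every flow $f$ of the packet sequence $(A,L,F)$ is $\Pi^f$-regular. Let $(D,L,F)$ be a packet sequence and let $E$ be given by Eq. (2). Then, for every real $d$,*

$$D\le A+d\iff E\le A+d. \tag{3}$$

*In particular, if $(D,L,F)$ is the output of a FIFO system with input $(A,L,F)$, then*

$$\sup_n\,(D_n-A_n)=\sup_n\,(E_n-A_n). \tag{4}$$

Eq. (4) is Theorem 5 of [2].

*Proof.* Assume that $D\le A+d$. Add to the regulator a timeout that releases packet $n$ at date $A_n+d$ at the latest:

$$X_1=D_1,\qquad X_n=\min\Big\{A_n+d,\;\max\{D_n,\;X_{n-1},\;P(X)_n\}\Big\}\quad(n\ge2). \tag{5}$$

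By construction, no packet misses its deadline. In particular $X_{n-1}\le A_{n-1}+d\le A_n+d$, so both arguments of the minimum are at least $X_{n-1}$. Thus Eq. (5) defines a sequence $X\in\mathcal F_{inc}$ with $X\le A+d$. Isotonicity, homogeneity and the regularity of $A$ give, in this order,

$$P(X)\le P(A+d)=P(A)+d\le A+d. \tag{6}$$

So $D_n$, $X_{n-1}$ and $P(X)_n$ are all at most $A_n+d$, and the minimum can be erased from Eq. (5). What remains is Eq. (2). Therefore $E=X\le A+d$.

The converse holds because $D\le E$. Finally, Eq. (3) says that the two sequences of delays have the same real upper bounds, so they have the same supremum, finite or not. $\diamond$

### C. Minimality and Per-Flow Regulation as Special Cases

An *interleaved regulator* is any FIFO system in whose output every flow $f$ is $\Pi^f$-regular. In [2], the delay theorem is deduced from the following statement, which is Theorem 4 there. Here the order is reversed: minimality is the case $d=0$ of Eq. (3).

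**Corollary 1.** *Assume C1–C4. Let $(D,L,F)$ be any packet sequence and let $E$ be given by Eq. (2).*

1. *Eq. (2) defines an interleaved regulator.*
2. *If an interleaved regulator turns $(D,L,F)$ into $(B,L,F)$, then $E\le B$.*
3. *$E=D$ if and only if every flow $f$ of $(D,L,F)$ is $\Pi^f$-regular.*

The proof is in Appendix A. With a single flow, $P(X)=\Pi(X,L)$ and Eq. (2) is the minimal per-flow regulator. Corollary 1 and Theorem 1 then give Theorems 2 and 3 of [2].

### D. Comparison With Earlier Proofs

The damper argument in [2] is brief because it invokes minimality. The proof of minimality has to bridge a mismatch: the induction hypothesis compares two trajectories on their first $n-1$ packets only, whereas C4 requires a comparison of entire increasing sequences. For each $n$, one therefore builds an auxiliary sequence, applies C4 to it, and returns to the true trajectory by C2.

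This step needs care. The arXiv text of [2] pads a prefix with $-\infty$, which for finite dates gives a sequence outside $\mathcal F_{inc}$, and hence outside the domain of the operators. The slip is harmless, since the termwise minimum of the two trajectories can be used instead.

One can also merge the two stages of [2] and prove $E_n\le A_n+d$ directly by strong induction. (We recall that an early version of [2] did so, but have not verified this.) For an explicit operator, such as the LRQ operator treated in [4], the formula lets one compare prefixes directly. For general operators, the direct induction meets the same mismatch and needs the same bridge.

With the timeout, the mismatch does not arise. The inequality $X\le A+d$ holds for the whole sequence from the start, so C4 is applied once, exactly as it is stated. Causality serves only to make the recursions meaningful. The only induction left is the principle that a recursion defines a unique sequence, which is already needed to define the regulator. The price is one sequence $X$, defined once, and the one-line check that it is increasing.

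## V. Conclusion

Under C1–C4, a minimal interleaved regulator that restores the input constraints of a FIFO system with delay bound $d$ is unchanged by a timeout at the dates $A_n+d$. This proves the reshaping-for-free theorem of [2] in its full generality, with Eq. (6) as the only estimate on the regulation operators. The minimality of the regulator is obtained as a consequence.

## References

[1] J. Specht and S. Samii, "Urgency-based scheduler for time-sensitive switched Ethernet networks," in *Proc. 28th Euromicro Conference on Real-Time Systems*, 2016.

[2] J.-Y. Le Boudec, "A theory of traffic regulators for deterministic networks with application to interleaved regulators," *IEEE/ACM Transactions on Networking*, vol. 26, no. 6, 2018. Theorem numbers refer to the revised text of arXiv:1801.08477.

[3] D. C. Verma, H. Zhang and D. Ferrari, "Delay jitter control for real-time communication in a packet switching network," in *Proc. IEEE TRICOMM*, 1991.

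[4] Y. Jiang, "Some properties of length rate quotient shapers," arXiv:2107.05021, 2021.

[5] L. Thomas and J.-Y. Le Boudec, "Network-calculus service curves of the interleaved regulator," arXiv:2305.18036, 2023.

[6] C. De Coster and P. Habets, *Two-Point Boundary Value Problems: Lower and Upper Solutions*. Elsevier, 2006.

## Appendix

### A. Proof of Corollary 1

1) Eq. (2) shows that $E\in\mathcal F_{inc}$, that $E\ge D$, and that $E_n\ge P(E)_n$ for $n\ge2$. For $n=1$, causality and homogeneity give $P(E)_1=P(E+1)_1=P(E)_1+1$, so $P(E)_1=-\infty$, as noted in [2]. Hence $P(E)\le E$.

2) The flows of $(B,L,F)$ are regular and $D\le B$. Apply Eq. (3) with $A=B$ and $d=0$.

3) If $E=D$, the flows of $(D,L,F)$ are regular by item 1. Conversely, if they are regular, Eq. (3) with $A=D$ and $d=0$ gives $E\le D$, hence $E=D$. $\diamond$

### B. A Numerical Example

Require consecutive packets to be at least 4 time units apart in flow 1, and at least 8 apart in flow 2. Repeat the following pattern of three packets every 8 time units:

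$$F=(1,1,2,\dots),\qquad A=(0,4,5,\dots),\qquad D=(3,5,6,\dots).$$

Both flows are regular at the input, and the worst-case delay is $d=3$. The first three deadlines are $3$, $7$ and $8$. Eq. (5) gives $X_1=3$ and

$$X_2=\min\{7,\max\{5,3,7\}\}=7,\qquad X_3=\min\{8,\max\{6,7,-\infty\}\}=7.$$

Packet 2 is held by its own constraint until exactly its deadline, and packet 3 is blocked behind it. In neither case does the timeout alter the release date.

If flow 1 were instead required to have spacing 5, it would not be regular at the input, and the last inequality of Eq. (6) would fail. The timeout would then act, giving $X_2=7$ while $E_2=8$.
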